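\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\DX}{\Delta X}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Stabilization by mixing: relaxation of a multiclass traffic flow model
under an averaged sub-characteristic condition}
\author{Claude}
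\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sub-characteristic condition is the standard hypothesis for zero-relaxation
limits of traffic flow models, but in mixed traffic only some drivers satisfy it.
We study the third-order multiclass model of Gerster and Visconti with velocity
relaxation on a ring road, in its Follow-the-Leader form and uniformly in the
number of vehicles. There are finitely many classes with a common relaxation time.
Their hesitations and equilibrium velocities are monotone, bi-Lipschitz $C^1$
functions of the spacing. Each class receives an explicit index, which is negative
if the class violates the sub-characteristic condition. We assume that the mean
index is uniformly positive over platoons that are short on the relaxation scale.
Then solutions of any size converge exponentially to uniform flow. For concave
equilibrium velocities, the zero-relaxation limit is the entropy solution of the
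averaged multiclass law, for all bounded data and beyond the formation of shocks.
The threshold is sharp for affine hesitations and strictly concave velocities with
stable free flow: below it, there are stop-and-go waves that survive the limit,
however fine the mixing is. This can happen although the homogenized system, of
size three, satisfies the sub-characteristic condition and has a dissipative
Chapman-Enskog correction.
\end{abstract}

\section{Introduction}

Traffic can be described by the motion of single vehicles or by balance laws for
density and velocity. On both scales, drivers need time to adapt their speed to the
available space. In the Aw-Rascle-Zhang (ARZ) model \cite{AR,Zhang} and in the
Follow-the-Leader systems from which it is derived \cite{AKMR}, this is expressed
by a relaxation term. One expects to recover a first-order model of
Lighthill-Whitham-Richards type when the relaxation time $\eps$ tends to zero.

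For identical drivers, the decisive hypothesis is the sub-characteristic condition.
It requires the equilibrium wave speed to lie between the wave speeds of the full
system \cite{CLL}. Under this condition, Goatin and Laurent-Brouty \cite{GL} proved
that the ARZ model relaxes to a weak solution of the first-order model. Guerra and
Meroni \cite{GM} have recently identified the limit as the entropy solution, for
large data of bounded variation. If the condition fails, small perturbations grow
into self-sustained waves \cite{JK}, which are known in traffic as stop-and-go
waves.

Real drivers are not identical. Multiclass models attach a parameter to each vehicle
\cite{BR}, and the third-order model (TOM) of Gerster and Visconti \cite{GV}
provides such a parameter through a driver-dependent hesitation. These authors
compute formal Chapman-Enskog expansions for several relaxation terms. They stress
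that the sub-characteristic condition and the dissipativity of the first-order
correction need not be equivalent for systems of size larger than two. For the
relaxation towards a family of velocity curves they obtain a non-symmetric diffusion
matrix, which gives no stability criterion. This relaxation has a particular
feature: the sub-characteristic condition depends on the driver. It may hold for
some vehicles and fail for others on the same road.

It is therefore natural to ask whether stable drivers can compensate for unstable
ones, and how many of them are needed. Near a uniform flow the answer is known.
Averaged criteria for long waves go back to Holland \cite{Holland}. Hayat, Piccoli
and Xiang \cite{HPX} have determined the critical penetration rate for local
exponential stability on a ring. Local results do not exclude jams triggered by
large perturbations, and such bistability does occur in car-following models
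\cite{MO}. Global convergence has been proved for identical drivers behind a leader
of constant speed, under conditions on the parameters \cite{CGK}. We know of no
large-data relaxation limit for a mixture in which some classes violate the
sub-characteristic condition.

In this work, we prove such a limit. We consider finitely many classes on a ring,
with a common relaxation time and with slopes bounded above and below. Each class is
given an explicit index $\kappa$, and we assume that its mean over short platoons is
uniformly positive. This \emph{averaged sub-characteristic condition} implies global
exponential stability of the uniform flow (Theorem~\ref{ThmStability}). For concave
equilibrium velocities it also implies convergence to the entropy solution of the
averaged multiclass law, for all bounded data (Theorem~\ref{ThmLimit}). Both results
are proved for the Follow-the-Leader system, uniformly in the number of vehicles.
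They pass to the macroscopic solutions obtained from it
(Corollary~\ref{CorMacro}).

For nonlinear hesitations we claim only that the condition is sufficient. For a
hesitation that is affine in the spacing, with sensitivity $A$, the index is
$(A-\sup V')/A^2$, where $V$ is the equilibrium velocity. If in addition the
velocities are strictly concave and free flow is stable, then the threshold is exact
for periodic mixtures: both conclusions fail when the mean index is negative
(Theorems~\ref{ThmUnstable} and~\ref{ThmWaves}). The threshold differs from the two
classical ones. In an example with two classes, the Chapman-Enskog correction of the
mixture is dissipative once one third of the drivers are stable, and its
sub-characteristic condition holds from two thirds on. The relaxation limit needs
eight ninths.

Since unstable drivers amplify oscillations, the usual maximum principle and total
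variation bounds are not available. We construct instead one entropy, which depends
on the past of each driver. Its main property is that the gain or loss of every
class is bounded in terms of the same quantity, the distance of the velocity from
its running mean. The construction borrows from the multipliers of Zames and Falb
\cite{ZF} and from the history energies of viscoelasticity \cite{Dafermos}. To
identify the limit, we test the entropy inequality with a function of the vehicle
positions. This idea is due to De Lellis, Otto and Westdickenberg \cite{DOW}. Here
it is used before passing to the limit, as no uniform $L^\infty$ bound is known.

The remainder is organized in four parts. Section~\ref{SecModel} introduces the
model and the averaged condition. Section~\ref{SecStability} contains the entropy
and the global stability theorem. The zero-relaxation limit is established in
Section~\ref{SecLimit}, and the sharpness of the threshold is discussed in
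Section~\ref{SecSharp}.

\section{Macroscopic and microscopic description of mixed traffic}\label{SecModel}

\subsection{The third-order model with relaxation}

Let $\tau=1/\rho$ be the spacing, $v$ the velocity and $h$ the hesitation variable.
In Lagrangian coordinates, the model of \cite[Sec.~4.4]{GV} takes the form
\begin{equation}\label{TOM}\tag{TOM}
\begin{cases}
\partial_t\tau-\partial_Xv=0,\\[2pt]
\partial_t\big(v+q(h)\big)=\dfrac{\mathcal V_C(\rho,h)-v}{\eps},\\[6pt]
\partial_t\big(h-\mathbf h(\rho)\big)=0,
\end{cases}
\end{equation}
with given functions $q$, $\mathbf h$ and $\mathcal V_C$. We let
$X\in\R/\mathbb Z$ and $0<\eps\le1$. The quantity $h-\mathbf h(\rho)$ is constant
for each driver. We assume that it takes finitely many values $h_1,\dots,h_J$, which
define the classes, and set
\[
a_j(\tau)\coloneqq-q\big(h_j+\mathbf h(1/\tau)\big),\qquad
V_j(\tau)\coloneqq\mathcal V_C\big(1/\tau,\,h_j+\mathbf h(1/\tau)\big).
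\]
Thus $-a_j$ is the hesitation and $V_j$ is the equilibrium velocity of class $j$.
Their special form is not used. We work with arbitrary functions such that
\begin{equation}\label{A}\tag{A}
a_j,V_j\in C^1(\R),\qquad \lambda^{-1}\le a_j',\,V_j'\le\lambda
\end{equation}
for some $\lambda\ge1$, and we write $T_j\coloneqq V_j^{-1}$. Functions given on a
compact range of spacings are extended to $\R$. The appendix states a condition under
which solutions remain in that range. Without it, we do not claim that spacings and
velocities stay positive.

\subsection{The Follow-the-Leader formulation}

Consider $N$ vehicles with positions $x_i$ and classes $j(i)$. We use the notation
\[
\DX\coloneqq\frac1N,\qquad \nabla f_i\coloneqq\frac{f_{i+1}-f_i}{\DX},\qquad
\av{f_i}\coloneqq\frac1N\sum_{i=1}^Nf_i,
\]
and we write $a_i,V_i,T_i$ for $a_{j(i)},V_{j(i)},T_{j(i)}$. The classes, the
spacings $\tau_i=\nabla x_i$ and the velocities $v_i=\dot x_i$ are $N$-periodic in
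$i\in\mathbb Z$. The microscopic form of \eqref{TOM} is
\begin{equation}\label{FtL}\tag{FtL}
\dot\tau_i=\nabla v_i,\qquad
\eps\,\dt\big(v_i-a_i(\tau_i)\big)=V_i(\tau_i)-v_i .
\end{equation}
In the unknowns $\tau_i$ and $v_i-a_i(\tau_i)$ the vector field is $C^1$ and globally
Lipschitz, so solutions are global. Affine functions $a_j$ give the full velocity
difference model \cite{JWZ}. The length $\av{\tau_i}$ of the road is conserved. It
determines a unique \emph{uniform flow}
\begin{equation}\label{uniform}
v_i=k_*,\qquad\tau_i=T_i(k_*),\qquad\text{where}\quad\av{T_i(k_*)}=\av{\tau_i}.
\end{equation}
Sequences $f_i$ are identified with step functions that equal $f_i$ on
$[i\DX,(i+1)\DX)$.

\subsection{The averaged sub-characteristic condition}

The sub-characteristic condition for a single class is $V_j'\le a_j'$. We define
\begin{equation}\label{index}
\kappa_j\coloneqq\frac{1-r_j}{A_j}
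\quad\text{with}\quad
(A_j,r_j)\coloneqq
\begin{cases}
\big(\sup a_j',\ \sup (V_j'/a_j')\big)&\text{if }\sup (V_j'/a_j')<1,\\[2pt]
\big(\inf a_j',\ \sup V_j'/\inf a_j'\big)&\text{otherwise.}
\end{cases}
\end{equation}
In the second case $r_j\ge1$. If $r_j=1$, we replace it by a slightly larger number.
This changes $\kappa_j$ arbitrarily little, and from now on $r_j\ne1$. Up to this
convention,
\begin{equation}\label{indexAffine}
\kappa_j=\frac{A_j-\sup V_j'}{A_j^2}\qquad\text{if } a_j'\equiv A_j .
\end{equation}
Let $\kappa_0>0$ and $0<\mu\le1$. The \textbf{averaged sub-characteristic
condition} holds if there is an integer $\ell\ge1$ with
\begin{equation}\label{ASC}\tag{ASC}
\ell\,\DX\le\mu\,\eps
\qquad\text{and}\qquad
\widetilde\kappa_i\coloneqq\frac1\ell\sum_{l=0}^{\ell-1}\kappa_{j(i+l)}\ge\kappa_0
\quad\text{for all } i.
\end{equation}
The number $\mu$ will depend only on the classes and on $\kappa_0$.

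If a fixed pattern with proportions $p_j$ is repeated along the ring and
$\sum_jp_j\kappa_j\ge\kappa_0$, then \eqref{ASC} holds as soon as $\eps N$ is large.
If the classes are drawn independently with probabilities $p_j$ and
$\sum_jp_j\kappa_j\ge2\kappa_0$, then by Hoeffding's inequality it fails with
probability at most $N\exp(-c\lfloor\mu\eps N\rfloor)$.

\section{Stability analysis}\label{SecStability}

In this section, $c$ and $C$ are positive constants that depend only on the classes
and on $\kappa_0$. For a function with $0\le\phi'\le L$ we use the Bregman distance
and its elementary bounds
\begin{equation}\label{Bregman}
b_\phi(x,y)\coloneqq\int_y^x\big(\phi(\xi)-\phi(y)\big)\dd\xi,
\qquad
\frac{(\phi(x)-\phi(y))^2}{2L}\le b_\phi(x,y)\le\frac L2(x-y)^2 .
\end{equation}
The equilibrium energy of class $j$ relative to a speed $k$ is
$E_j^k(\tau)\coloneqq b_{V_j}(\tau,T_j(k))$. Its derivative is $V_j(\tau)-k$.

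\subsection{The energy balance of a single driver}

We fix a class and omit its index. In the following lemma, the only terms on the
right of \eqref{L1} and \eqref{L3} that can be negative, apart from $\dot R$, carry
the factor $\kappa$. They involve only the velocity and its running mean $m$, and for
this reason they can later be averaged over the classes.

\begin{lemma}\label{LemDriver}
Assume \eqref{A}, and let $\tau,v,m\in C^1([0,\infty))$ satisfy
\[
\eps\,\dt\big(v-a(\tau)\big)=V(\tau)-v,\qquad \eps\dot m=z\coloneqq v-m .
\]
Then there are $C^1$ functions $R$ and $D\ge0$ of time such that, for every
$k\in\R$,
\begin{gather}
\eps\big(v-V(\tau)\big)\dot\tau\ \ge\ \eps\dot R+\kappa z^2+cD,\label{L1}\\
|R|+\big(v-V(\tau)\big)^2\le C(z^2+D),\qquad
D(0)\le C\big[z^2+(v-V(\tau))^2\big]_{t=0},\label{L2}\\
E^k(\tau)+R\ \ge\ \frac\kappa2(m-k)^2
+c\Big((v-k)^2+(m-k)^2+\big(\tau-T(k)\big)^2+D\Big).\label{L3}
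\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: auxiliary variables.}
Let $a_0\coloneqq a$ if $r<1$ and $a_0(\tau)\coloneqq A\tau$ if $r>1$. Put
\[
f\coloneqq a-a_0,\qquad e\coloneqq ra_0-V.
\]
By \eqref{index}, in both cases $a_0'\le A$, $0\le f'\le\lambda$ and $0\le e'\le rA$.
For a function $\phi$ of the spacing, define two running means by
\[
\eps\dt\bar\phi=\phi(\tau)-\bar\phi,\qquad
\eps\dt\hat\phi=r\big(\phi(\tau)-\hat\phi\big),\qquad
\bar\phi(0)=\hat\phi(0)=\phi(\tau(0)).
\]
At each time, both are integrals of $\phi$ against probability measures that do not
depend on $\phi$. If $x(t)$ is $C^1$ and $\Gamma$ is the second mean of
$y\mapsto b_\phi(x(t),y)$, then
\begin{equation}\label{rule}
\eps\dot\Gamma=\eps\big(\phi(x)-\hat\phi\big)\dot x
+r\big(b_\phi(x,\tau)-\Gamma\big).
\end{equation}
The same holds for the first mean, with $\bar\phi$ and $1$ in place of $\hat\phi$
and $r$. We introduce
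\begin{gather*}
\eta\coloneqq e(\tau)-\bar e,\qquad \sigma\coloneqq f(\tau)-\hat f,\qquad
s\coloneqq a_0(\tau)+\sigma-v,\\
n\coloneqq\frac{s-\bar e}{1-r},\qquad
\alpha\coloneqq a_0(\tau)+\sigma-n,\qquad
\beta\coloneqq z-\alpha=n-s-m .
\end{gather*}
These definitions give
\begin{equation}\label{split}
v-V(\tau)=(1-r)(\alpha-\sigma)+\eta+\sigma .
\end{equation}
Since $s=a(\tau)-v-\hat f$, we have
$\eps\dot s=v-V(\tau)-r\sigma=(1-r)\alpha+\eta$. Hence
\[
\eps\dot n=\alpha,\qquad \eps\dot\beta=-\beta-(1-r)\alpha-\eta .
\]
Expanding the squares with $z=\alpha+\beta$, we obtain the identity
\begin{equation}\label{key}
(1-r)\alpha^2+\frac{\eta^2}{r}
=(1-r)z^2+\eps\dt\beta^2+\frac{(\eta+r\beta)^2}{r}+\beta^2 .
\end{equation}

\emph{Step 2: the three terms in \eqref{split}.}
Let $\theta_0\coloneqq a_0^{-1}(n)$ and $F\coloneqq b_{a_0}(\tau,\theta_0)$. Then
$\eps\dot F=\eps(\alpha-\sigma)\dot\tau-(\tau-\theta_0)\alpha$. If $r>1$, then
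$\tau-\theta_0=(\alpha-\sigma)/A$. If $r<1$, then $\sigma=0$ and
$(\tau-\theta_0)\alpha\ge\alpha^2/A$. In both cases,
\begin{equation}\label{term1}
\eps(1-r)(\alpha-\sigma)\dot\tau\ \ge\
\eps(1-r)\dot F+\frac{1-r}{A}\alpha^2+\frac{r-1}{A}\sigma\alpha .
\end{equation}

For the second term, let $\mathrm{Var}\coloneqq\overline{e^2}-\bar e^2$. It
satisfies $\eps\dt\mathrm{Var}=\eta^2-\mathrm{Var}$. Define
\[
B(t)\coloneqq\overline{b_e(\tau(t),\cdot)}-\frac{\mathrm{Var}}{2rA}.
\]
From \eqref{rule} and \eqref{Bregman} we get
\begin{equation}\label{term2}
\eps\eta\dot\tau=\eps\dot B+\frac{\eta^2}{rA}+\Big(B-\frac{\eta^2}{2rA}\Big),
\qquad B\ge\frac{\eta^2}{2rA}.
\end{equation}

For the third term, let $\eps\dt\tilde\sigma=\sigma-\tilde\sigma$ with
$\tilde\sigma(0)=0$, and put $\theta_1\coloneqq(n-\tilde\sigma)/A$. Let $\Gamma_0$
and $\Gamma_1$ be the second means of $b_f(\tau(t),\cdot)$ and
$b_f(\theta_1(t),\cdot)$, and define
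\[
G\coloneqq\Gamma_0+\frac{r-1}{r+1}\,\Gamma_1+\frac{r-1}{2A}\,\tilde\sigma^2 .
\]
By \eqref{Bregman} and Jensen's inequality, $\sigma^2\le2\lambda\Gamma_0$. We claim
that
\begin{equation}\label{term3}
\eps\sigma\dot\tau+\frac{r-1}{A}\sigma\alpha\ \ge\
\eps\dot G+r\Gamma_0+\frac{r-1}{A}(\sigma-\tilde\sigma)^2 .
\end{equation}
For $r<1$ we have $f=0$, and all terms vanish. Let $r>1$. Then
$\eps\dot\theta_1=\tau-\theta_1=(\alpha-\sigma+\tilde\sigma)/A$. The definition of
$b_f$ gives
\begin{equation}\label{threepoint}
\Gamma_1=\Gamma_0+b_f(\theta_1,\tau)-\sigma(\tau-\theta_1).
\end{equation}
Moreover $(f(\theta_1)-\hat f)(\tau-\theta_1)\le\sigma(\tau-\theta_1)$, because $f$
is nondecreasing. Hence \eqref{rule} yields
\[
\eps\dot\Gamma_0=\eps\sigma\dot\tau-r\Gamma_0,\qquad
\eps\dot\Gamma_1\le(1+r)\,\sigma(\tau-\theta_1).
\]
Now \eqref{term3} follows from
$\sigma\alpha=A\sigma(\tau-\theta_1)+\frac\eps2\dt\tilde\sigma^2
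+(\sigma-\tilde\sigma)^2$.

\emph{Step 3: proof of \eqref{L1} and \eqref{L2}.}
We set
\[
R\coloneqq(1-r)F+B+G+\frac{\beta^2}{A},\qquad
D\coloneqq B+\Gamma_0+\tilde\sigma^2+\beta^2 .
\]
Add \eqref{term1}, \eqref{term2} and \eqref{term3}, and use \eqref{split} and
\eqref{key}. This shows that $\eps(v-V(\tau))\dot\tau-\eps\dot R-\kappa z^2$ is at
least
\[
\frac{(\eta+r\beta)^2}{rA}+\frac{\beta^2}{A}+\Big(B-\frac{\eta^2}{2rA}\Big)
+r\Gamma_0+\frac{r-1}{A}(\sigma-\tilde\sigma)^2 .
\]
All five terms are nonnegative. Their sum controls first $\beta^2$, $\eta^2$,
$\Gamma_0$ and $\sigma^2$, and then $B$ and $\tilde\sigma^2$. This proves \eqref{L1}.

Next, $\alpha^2+\eta^2+\sigma^2\le C(z^2+D)$ and $F\le C(\alpha-\sigma)^2$. Together
with \eqref{split} and \eqref{threepoint}, this gives the first bound in \eqref{L2}.
At $t=0$ we have $D=\beta^2$ and $\alpha=(v-V(\tau))/(1-r)$, which gives the second.

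\emph{Step 4: proof of \eqref{L3}.}
Subtract $k$ from $v$, $m$ and $V$, translate $\tau$ by $T(k)$, and subtract
constants from $a_0$ and $f$. This leaves $R$ and $D$ unchanged. We may therefore
assume $k=T(k)=0$ and $a_0(0)=f(0)=0$. Let $\cA$ and $\cA^*$ be the primitives of
$a_0$ and $a_0^{-1}$ that vanish at $0$, and put
\[
\gamma(y)\coloneqq b_e(0,y)-\frac{e(y)^2}{2rA}\ge0,\qquad
\Lambda(y)\coloneqq\cA^*(y)-\frac{y^2}{2A}.
\]
Then $F=\cA(\tau)-n\tau+\cA^*(n)$ and
$B=\int_0^\tau e-\bar e\tau+\bar\gamma+\bar e^2/(2rA)$. Since
$s=(1-r)n+\bar e$, we find
\begin{equation}\label{decomp}
\begin{aligned}
E^0(\tau)+R={}&\big[\cA(\tau)-s\tau+\cA^*(s)\big]
+\big[(1-r)\Lambda(n)+\bar\gamma-\Lambda(s)\big]\\
&+\frac1{2A}\Big[(1-r)n^2+\frac{\bar e^2}{r}-s^2+2\beta^2\Big]+G .
\end{aligned}
\end{equation}
The first bracket equals $b_{a_0}(\tau,a_0^{-1}(s))$ and is at least
$(v-\sigma)^2/(2A)$.

The second bracket is nonnegative. This is clear for $r>1$, where $\Lambda=0$. For
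$r<1$ the function $\Lambda$ is convex, so
\[
\Lambda(s)\le(1-r)\Lambda(n)+r\Lambda(\bar e/r)
\le(1-r)\Lambda(n)+r\,\overline{\Lambda(e/r)} .
\]
The function $\gamma-r\Lambda(e/r)$ vanishes at $0$ and has the derivative
$e'(y)\big[y-a_0^{-1}\big(a_0(y)-V(y)/r\big)\big]$. This derivative is nonnegative for
$y>0$ and nonpositive for $y<0$. Hence $r\Lambda(e/r)\le\gamma$, as required.

Since $rn-\bar e=n-s=m+\beta$, the third bracket equals
\[
\frac{1-r}{r}(m+\beta)^2+2\beta^2
=(1-r)m^2+\frac{\big((1-r)m+\beta\big)^2}{r}+\beta^2 .
\]
Let $Z\coloneqq E^0(\tau)+R-\kappa m^2/2$. Because $r\ne1$ and $\sigma^2\le CG$, we
have shown that $v^2+m^2+\beta^2+G\le CZ$. It follows that $F\le CZ$, and the
definition of $R$ then gives $E^0(\tau)+B\le CZ$. Finally,
$\tau^2\le2\lambda E^0(\tau)$ and $D\le C(B+G+\beta^2)$.
\end{proof}

\subsection{An entropy inequality for the mixture}

For a solution of \eqref{FtL}, we define $m_i$ and $\bar\tau_i$ by
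\[
\eps\dot m_i=z_i\coloneqq v_i-m_i,\quad m_i(0)=k_*,\qquad
\eps\dt\bar\tau_i=\tau_i-\bar\tau_i,\quad\bar\tau_i(0)=\tau_i(0).
\]
Both $\nabla m_i$ and $\dt\bar\tau_i$ solve $\eps\dot y=\dot\tau_i-y$ with $y(0)=0$.
Hence
\begin{equation}\label{gradm}
\eps\nabla m_i=\tau_i-\bar\tau_i .
\end{equation}
The distance from the uniform flow is measured by
\[
\cN(t)\coloneqq\big\langle(v_i-k_*)^2+\big(\tau_i-T_i(k_*)\big)^2\big\rangle .
\]
At a given time, $z_i$ may be concentrated on the unstable vehicles. A small
correction of the entropy flux accounts for the fact that it is then passed on to the
stable ones.

\begin{lemma}\label{LemEntropy}
Assume \eqref{A} and let $\kappa_0>0$. There is $\mu\in(0,1]$ such that, under
\eqref{ASC}, every solution of \eqref{FtL} admits functions $\Pi_i$ and $\cD_i\ge0$
of time and numbers $|\Theta_i|\le1/16$, all $N$-periodic in $i$, with
\begin{equation}\label{E1}
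|\Pi_i|+z_i^2+\big(v_i-V_i(\tau_i)\big)^2+(\tau_i-\bar\tau_i)^2\le C\cD_i .
\end{equation}
For every $k\in\R$, the entropy $S_i^k\coloneqq E_i^k(\tau_i)+\Pi_i$ and the flux
$Q_i^k\coloneqq\frac12(v_i-k)^2+\Theta_iz_i^2$ satisfy
\begin{equation}\label{E2}
\dot S_i^k-\nabla Q_i^k\le-\frac c\eps\,\cD_i .
\end{equation}
Moreover, the total entropy $H\coloneqq\av{S_i^{k_*}}$ satisfies
\begin{equation}\label{E3}
c\big(\cN+\av{\cD_i}\big)\le H\le C\big(\cN+\av{\cD_i}\big),\qquad H(0)\le C\cN(0).
\end{equation}
\end{lemma}

\begin{proof}
We choose
\[
\Theta_i\coloneqq\frac{\DX}{\eps\ell}\sum_{l=0}^{\ell-1}\ \sum_{l'=0}^{l-1}
\kappa_{j(i+l')},
\qquad\text{so that}\qquad
\eps\nabla\Theta_i=\widetilde\kappa_i-\kappa_{j(i)},\quad|\Theta_i|\le C\mu .
\]
We take $\mu$ so small that $|\Theta_i|\le1/16$. Let $R_i$ and $D_i$ be given by
Lemma~\ref{LemDriver}. Define $\theta_i$ by $a_i(\theta_i)=a_i(\tau_i)-z_i$, and put
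\[
I_i\coloneqq b_{a_i}(\tau_i,\theta_i),\qquad u_i\coloneqq\theta_i-\bar\tau_i,\qquad
\cD_i\coloneqq z_i^2+D_i+u_i^2 .
\]
We have $|\tau_i-\theta_i|\le\lambda|z_i|$ and
$\eps\dt a_i(\theta_i)=v_i-V_i(\tau_i)+z_i$. Also
$\eps\dot u_i=\eps\dot\theta_i-(\tau_i-\theta_i)-u_i$. By \eqref{L2},
\begin{equation}\label{aux}
\big|\eps\dot I_i-\eps z_i\dot\tau_i\big|\le C(z_i^2+D_i),\qquad
\eps\dt u_i^2\le-u_i^2+C(z_i^2+D_i).
\end{equation}
We set $\Pi_i\coloneqq R_i+2\Theta_{i+1}I_i+\delta u_i^2$, where $\delta\in(0,1]$ is
fixed below. Then \eqref{E1} holds.

By \eqref{gradm}, $\eps\nabla z_i=\eps\dot\tau_i-(\tau_i-\bar\tau_i)$. The discrete
product rule gives
\[
\eps\nabla Q_i^k=\eps(v_i-k)\dot\tau_i+\frac{\eps\DX}{2}\dot\tau_i^2
+\big(\widetilde\kappa_i-\kappa_{j(i)}\big)z_i^2
+\Theta_{i+1}\Big(2z_i\,\eps\nabla z_i+\frac{\DX}{\eps}(\eps\nabla z_i)^2\Big).
\]
Here $\frac{\DX}{\eps}(\eps\nabla z_i)^2\le2\eps\DX\dot\tau_i^2+C\cD_i$, so the terms
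with $\dot\tau_i^2$ have a nonnegative sum. We write
$(v_i-k)\dot\tau_i=\dt E_i^k(\tau_i)+(v_i-V_i(\tau_i))\dot\tau_i$ and apply
\eqref{L1}. The individual index $\kappa_{j(i)}$ cancels. With \eqref{aux} and
\eqref{ASC} we obtain
\[
\eps\big(\dot S_i^k-\nabla Q_i^k\big)
\le-\kappa_0z_i^2-cD_i-\delta u_i^2+C\delta(z_i^2+D_i)+C\mu\cD_i ,
\]
where $c$ and $C$ do not depend on $\delta$ or $\mu$. Choosing first $\delta$ and
then $\mu$ small proves \eqref{E2}.

Let $k=k_*$. Summation by parts, $\widetilde\kappa_i\ge0$ and \eqref{gradm} yield
\[
\av{\kappa_{j(i)}(m_i-k)^2}
\ge\big\langle\Theta_{i+1}(\tau_i-\bar\tau_i)(m_i+m_{i+1}-2k)\big\rangle
\ge-C\mu\big\langle\cD_i+(m_i-k)^2\big\rangle .
\]
Averaging \eqref{L3} and decreasing $\mu$ once more gives the lower bound in
\eqref{E3}. The upper bound follows from \eqref{E1}. At $t=0$ we have $z_i=v_i-k$
and $|u_i|\le\lambda|z_i|$, so $\av{\cD_i(0)}\le C\cN(0)$ by \eqref{L2}.
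\end{proof}

\subsection{Global stability of the uniform flow}

From now on, $\mu$ denotes the number from Lemma~\ref{LemEntropy}.

\begin{theorem}\label{ThmStability}
Assume \eqref{A} and \eqref{ASC}. Then every solution of \eqref{FtL} satisfies
\[
\cN(t)\le Ce^{-c\eps t}\,\cN(0),\qquad
\int_0^\infty\big\langle(v_i-V_i(\tau_i))^2\big\rangle\dd t
\le C\int_0^\infty\av{\cD_i}\dd t\le C\eps\,\cN(0).
\]
The constants do not depend on $\eps\in(0,1]$, on $N$, on the arrangement of the
classes or on the initial data.
\end{theorem}

\begin{proof}
Averaging \eqref{E2} gives $\dot H\le-c\av{\cD_i}/\eps$. The second claim follows
from \eqref{E1} and \eqref{E3}.

Let $m^\circ\coloneqq\av{m_i}$. The discrete Poincar\'e inequality and \eqref{gradm}
give $\av{(m_i-m^\circ)^2}\le C\eps^{-2}\av{\cD_i}$. By \eqref{E1}, both $(v_i-m_i)^2$
and $(\tau_i-T_i(m_i))^2$ are at most $C\cD_i$. From \eqref{uniform} we conclude
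\[
|m^\circ-k_*|\le\lambda\big|\av{T_i(m^\circ)-\tau_i}\big|
\le C\eps^{-1}\av{\cD_i}^{1/2}.
\]
Hence $H\le C\eps^{-2}\av{\cD_i}$, and so $\dot H\le-c\eps H$.
\end{proof}

In particular, no stop-and-go wave of any amplitude can persist on the ring. No
convexity of $a_j$ or $V_j$ has been used so far.

\section{Relaxation to the averaged multiclass system}\label{SecLimit}

\subsection{The equilibrium system}

Let $p_j(X)\ge0$ be measurable and $1$-periodic with $\sum_jp_j=1$. These are the
local proportions of the classes. In equilibrium, neighbouring vehicles have the same
velocity but different spacings. The expected limit is therefore
\begin{equation}\label{EQ}\tag{EQ}
\partial_t\cT(v,X)-\partial_Xv=0,\qquad
\cT(v,X)\coloneqq\sum_jp_j(X)T_j(v),\qquad \cT(v,X)\big|_{t=0}=\tau^0(X).
\end{equation}
This is a multiclass model in the sense of \cite{BR,GV}, in which the transported
parameter is the composition $(p_j)$. An \emph{entropy solution} is a bounded weak
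solution that attains its initial values in $L^1_{\rm loc}$ and satisfies
\begin{equation}\label{adapted}
\partial_t\big|\cT(v,X)-\cT(k,X)\big|-\partial_X|v-k|\le0
\qquad\text{for all }k\in\R .
\end{equation}
These are the adapted entropies of Audusse and Perthame \cite{AP}. For constant $p_j$
they are those of Kru\v zkov. The flux of \eqref{EQ}, as a function of the spacing,
is measurable in $X$, monotone and uniformly bi-Lipschitz. For such fluxes, every
$\tau^0\in L^\infty$ has a unique entropy solution \cite{Panov}. By uniqueness, it is
periodic if $\tau^0$ is.

\subsection{The zero-relaxation limit}

\begin{theorem}\label{ThmLimit}
Assume \eqref{A}, and let all $V_j$ be concave. For a sequence $\eps\to0$, let
$(\tau^\eps,v^\eps)$ solve \eqref{FtL}. The number $N$ and the arrangement may depend
on $\eps$, but satisfy \eqref{ASC} with fixed $\kappa_0$. Let $\mathbf 1_j^\eps$ be
the indicator function of class $j$. Assume that the initial spacings and velocities
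are uniformly bounded and that
\[
\tau^\eps(0,\cdot)\rightharpoonup\tau^0,\qquad
\mathbf 1_j^\eps\rightharpoonup p_j\qquad\text{weakly-$*$ in }L^\infty .
\]
Let $v$ be the entropy solution of \eqref{EQ}. Then
\[
v^\eps\rightharpoonup v,\qquad\tau^\eps\rightharpoonup\cT(v,\cdot)
\qquad\text{weakly in }L^2_{\rm loc}\big([0,\infty)\times\R\big).
\]
If all $V_j$ are strictly concave, then $v^\eps\to v$ and
$\tau^\eps-\sum_j\mathbf 1_j^\eps T_j(v)\to0$ strongly in $L^q_{\rm loc}$ for
$1\le q<2$.
\end{theorem}

We identify the limit through the vehicle trajectories, which we compare with those
of the uniform flows,
\[
Y^k(t,X)\coloneqq kt+\int_0^X\cT(k,\xi)\dd\xi .
\]
We say that a continuous function $x$ on $[0,\infty)\times\R$ has the
\emph{comparison property} if
\begin{equation}\label{CP}\tag{CP}
\min_{t_0-\lambda\varrho\le t\le t_0}(x-Y^k)(t,X_0+\varrho)
\ \le\ (x-Y^k)(t_0,X_0)\ \le
\max_{t_0-\lambda\varrho\le t\le t_0}(x-Y^k)(t,X_0+\varrho)
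\end{equation}
for all $k,X_0\in\R$, $\varrho>0$ and $t_0>\lambda\varrho$. The next lemma is proved
by the doubling argument of Crandall and Lions \cite{CL}.

\begin{lemma}\label{LemUnique}
Let $x$ and $\hat x$ have the comparison property and agree at $t=0$. Assume that
$x(t,X)-\hat x(s,X)$ is $1$-periodic in $X$ for all $t,s$. Then $x=\hat x$.
\end{lemma}

\begin{proof}
Suppose that $x<\hat x$ at some point with $t\le t_1$. For $\nu,\delta>0$, let
$(t_0,s_0,X_0)$ minimize
\[
\Psi(t,s,X)\coloneqq x(t,X)-\hat x(s,X)+\frac{(t-s)^2}{2\delta}+\nu t
\qquad\text{on }[0,t_1]^2\times\R .
\]
For small $\nu$ the minimum is below a negative number independent of $\delta$. Also
$|t_0-s_0|=\cO(\sqrt\delta)$. Since the initial values agree, $t_0,s_0>0$ for small
$\delta$, which we now fix.

Put $k_2\coloneqq(s_0-t_0)/\delta$ and $k_1\coloneqq k_2-\nu$. For small $\varrho$,
\eqref{CP} provides $t\in[t_0-\lambda\varrho,t_0]$ and
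$s\in[s_0-\lambda\varrho,s_0]$ with
\begin{align*}
x(t,X_0+\varrho)&\le x(t_0,X_0)+k_1(t-t_0)
+\int_{X_0}^{X_0+\varrho}\cT(k_1,\xi)\dd\xi,\\
\hat x(s,X_0+\varrho)&\ge\hat x(s_0,X_0)+k_2(s-s_0)
+\int_{X_0}^{X_0+\varrho}\cT(k_2,\xi)\dd\xi .
\end{align*}
When these are inserted into $\Psi$, the terms linear in $t-t_0$ and $s-s_0$ cancel.
We obtain
\[
\Psi(t,s,X_0+\varrho)-\Psi(t_0,s_0,X_0)
\le-\frac{\nu\varrho}{\lambda}+\frac{\lambda^2\varrho^2}{2\delta}.
\]
This is negative for small $\varrho$, a contradiction. Hence $x\ge\hat x$, and the
claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLimit}]
Fix a time $t_1$. Constants may now depend also on $t_1$, on the bound for the data,
on $k$ and on test functions. Theorem~\ref{ThmStability} and its proof give
\begin{equation}\label{apriori}
\sup_{t\ge0}\big\langle v_i^2+\tau_i^2+\cD_i\big\rangle\le C,\qquad
\int_0^\infty\av{\cD_i}\dd t\le C\eps .
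\end{equation}

\emph{Step 1: bounds along each trajectory.}
Let $\|\cdot\|$ be the norm of $L^2(0,t_1)$, and take $k=k_*$, which is bounded. We
sum \eqref{E2} over the vehicles $i,\dots,i'-1$, where $i<i'\le i+N$, and integrate in
time. By \eqref{apriori},
\[
\int_0^{t_1}Q_i^k\dd t\le\int_0^{t_1}Q_{i'}^k\dd t+C .
\]
Averaging over $i'$ bounds the left side by $C$. Since $m_i(0)=k$, we have
$\|m_i-k\|\le\|v_i-k\|$ and $\|z_i\|\le2\|v_i-k\|$. With $|\Theta_i|\le1/16$ this
gives $\|v_i\|\le C$ for every $i$.

The function $\tilde w_i\coloneqq a_i(\tau_i)-a_i(T_i(k))-(v_i-k)$ satisfies
\[
\frac\eps2\dt\tilde w_i^2=\tilde w_i\big(v_i-V_i(\tau_i)\big)
\le-c\big(\tau_i-T_i(k)\big)^2+C(v_i-k)^2 .
\]
Hence $\|\tau_i\|\le C$ as well. Let $U_i\coloneqq1+|m_i|+|\bar\tau_i|$. We have
$\|U_i\|\le C$, and therefore $\sup_{t\le t_1}U_i^2\le C+C\|\dot U_i\|$. Moreover,
\[
\eps\|\dot U_i\|\le\|z_i\|+\|\tau_i-\bar\tau_i\|
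\le C\min\big\{1,\|\cD_i^{1/2}\|\big\}.
\]
Using $\int_0^{t_1}U_i^4\dd t\le\|U_i\|^2\sup_{t\le t_1}U_i^2$ and \eqref{apriori}, we
conclude
\begin{equation}\label{U}
\sup_i\sup_{t\le t_1}U_i\le C\eps^{-1/2},\qquad
\int_0^{t_1}\av{U_i^4}\dd t\le C\eps^{-1/2}.
\end{equation}

\emph{Step 2: compactness and the upper bound in \eqref{CP}.}
Normalize the positions by $x_0(0)=0$. By \eqref{apriori}, both derivatives of their
piecewise linear interpolants are bounded in $L^\infty(0,\infty;L^2_{\rm loc})$. The
interpolants are thus equicontinuous, and they differ from the step functions
$x^\eps$ by $\cO(\sqrt{\DX})$. Along a subsequence, $x^\eps$ converges locally
uniformly to a continuous $x\in H^1_{\rm loc}$, with
\[
v^\eps\rightharpoonup\partial_tx,\qquad\tau^\eps\rightharpoonup\partial_Xx,\qquad
x(0,X)=\int_0^X\tau^0,\qquad x(t,X+1)-x(t,X)=\int_0^1\tau^0 .
\]
Differentiating $\mathbf 1_j^\eps x^\eps\rightharpoonup p_jx$ in time gives
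\begin{equation}\label{product}
\mathbf 1_j^\eps v^\eps\rightharpoonup p_j\,\partial_tx
\qquad\text{weakly in }L^2_{\rm loc}.
\end{equation}
By \eqref{apriori} and \eqref{E1},
$\tau^\eps-\sum_j\mathbf 1_j^\eps T_j(v^\eps)\to0$ in $L^2_{\rm loc}$. Each $T_j$ is
convex and lies above its tangent at $k$. Hence $y\coloneqq x-Y^k$ satisfies
\begin{equation}\label{sub}
\partial_Xy\ge\partial_v\cT(k,X)\,\partial_ty\qquad\text{almost everywhere.}
\end{equation}
After a bi-Lipschitz change of variables, and by continuity, this means that
\[
X\mapsto y\Big(t_0-\int_{X_0}^X\partial_v\cT(k,\xi)\dd\xi,\ X\Big)
\]
is nondecreasing. Since $0<\partial_v\cT\le\lambda$, the upper bound in \eqref{CP}
follows.

\emph{Step 3: the lower bound in \eqref{CP}.}
Let $M$ be any number below the minimum in \eqref{CP}, and now put
$y\coloneqq x-Y^k-M$. It suffices to show that $y\ge0$ in the open triangle
\[
\Omega\coloneqq\big\{(t,X):\ X_0<X<X_0+\varrho,\quad
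t_0-\lambda(X-X_0)<t<t_0\big\}.
\]
We know that $y>0$ on its closed side $X=X_0+\varrho$. We use the smoothed positions
\[
y_i\coloneqq x_i-\eps m_i-Y_i^k-M,\qquad\text{where}\quad
Y_0^k=kt,\quad\nabla Y_i^k=T_i(k).
\]
By \eqref{U} they converge locally uniformly to $y$, and by \eqref{gradm}
\begin{equation}\label{dy}
\dot y_i=m_i-k,\qquad\nabla y_i=\bar\tau_i-T_i(k).
\end{equation}

Let $\chi$ be smooth, bounded and nonincreasing with bounded derivatives, positive on
$(-\infty,0)$ and zero on $[0,\infty)$. Define
\[
\psi(t,X)\coloneqq e^{-t}\,\chi(t-t_0)\,\chi\big(t_0-t-\lambda(X-X_0)\big)\,\zeta(X).
\]
Here $\zeta\ge0$ is smooth, equals $1$ for $X\le X_0+\varrho$ and vanishes for
$X\ge X_0+\varrho+\delta$. For small $\delta$, the support of $\psi$ is a compact
subset of $\{t>0\}$, and $y>0$ on its part with $X\ge X_0+\varrho$. On that part,
$\chi(y_i)=0$ for small $\eps$. We multiply \eqref{E2} by
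$\varphi_i\coloneqq\chi(y_i)\psi(t,i\DX)\ge0$ and sum by parts:
\begin{equation}\label{tested}
0\le\DX\sum_{i\in\mathbb Z}\int
\big(S_i^k\dot\varphi_i-Q_{i+1}^k\nabla\varphi_i\big)\dd t .
\end{equation}

We replace all quantities by their equilibrium values at the speed $m_i$. Put
\[
\widehat S_i\coloneqq E_i^k\big(T_i(m_i)\big)=\int_k^{m_i}(\xi-k)T_i'(\xi)\dd\xi,
\qquad\widehat Q_i\coloneqq\frac{(m_i-k)^2}{2},\qquad
d_i\coloneqq(\cD_i+\cD_{i+1})^{1/2}.
\]
By \eqref{E1}, \eqref{gradm} and $\DX\le\eps$, the differences $v_{i+1}-m_i$,
$\tau_i-T_i(m_i)$ and $\bar\tau_i-T_i(m_i)$ are $\cO(d_i)$. Hence
$S_i^k-\widehat S_i$ and $Q_{i+1}^k-\widehat Q_i$ are $\cO(U_id_i+d_i^2)$. By
\eqref{dy}, $\dot\varphi_i$ and $\nabla\varphi_i$ are $\cO(U_i)$, and
\[
\nabla\varphi_i=\chi'(y_i)\psi\,\big(T_i(m_i)-T_i(k)\big)+\chi(y_i)\partial_X\psi
+\cO\big(d_i+\DX\,U_i^2\big).
\]
The integrand in \eqref{tested} is therefore
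\begin{equation}\label{integrand}
\chi'(y_i)\,\psi\,W_i
+\chi(y_i)\big(\widehat S_i\,\partial_t\psi-\widehat Q_i\,\partial_X\psi\big)
+\cO\big(U_i^2d_i+U_id_i^2+\DX\,U_i^4\big),
\end{equation}
where
\[
W_i\coloneqq\widehat S_i(m_i-k)-\widehat Q_i\big(T_i(m_i)-T_i(k)\big)
=(m_i-k)\int_k^{m_i}\Big(\xi-\frac{m_i+k}{2}\Big)T_i'(\xi)\dd\xi .
\]

Since $T_i'$ is nondecreasing, $W_i\ge0$. So the first term in \eqref{integrand} is
nonpositive. Since $0\le\widehat S_i\le\lambda\widehat Q_i$, the second term is at
most $-\chi(y_i)\psi\widehat S_i$. By \eqref{apriori} and \eqref{U}, the three error
terms contribute $\cO(\eps^{1/4})$, $\cO(\eps^{1/2})$ and $\cO(\eps^{1/2})$. With
$\widehat S_i\ge\widehat Q_i/\lambda$ we arrive at
\[
\DX\sum_i\int\chi(y_i)\,\psi\,(m_i-k)^2\dd t\le C\eps^{1/4}.
\]
Thus $m_i-k$ and $\bar\tau_i-T_i(k)$ tend to zero in $L^2_{\rm loc}$ of the open set
$\Omega\cap\{y<0\}$. By \eqref{dy}, $y$ is locally constant on this set. Every negative
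level set of $y$ is then open and closed in $\Omega$. As $\Omega$ is connected and
contains points with $y>0$, these level sets are empty. Hence $x$ has the comparison
property.

\emph{Step 4: identification.}
Let $\hat x$ be the Lipschitz function with $\partial_t\hat x=v$,
$\partial_X\hat x=\cT(v,X)$ and $\hat x(0,\cdot)=x(0,\cdot)$. It satisfies \eqref{sub}
by convexity. Integrating \eqref{adapted} in $k$ over a large interval and adding a
multiple of \eqref{EQ}, we get for every $k$
\[
\partial_t\int_k^v(\xi-k)\,\partial_v\cT(\xi,X)\dd\xi
-\partial_X\frac{(v-k)^2}{2}\le0 .
\]
We test this with $\chi(\hat x-Y^k-M)\psi$. The argument of Step~3 applies without
error terms, so $\hat x$ has the comparison property. Lemma~\ref{LemUnique} gives
$x=\hat x$. This proves the weak convergence, and it holds for the whole sequence.

\emph{Step 5: strong convergence.}
Consider the nonnegative functions
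\[
\sum_j\mathbf 1_j^\eps\Big(T_j(v^\eps)-T_j(v)-T_j'(v)(v^\eps-v)\Big).
\]
By Step~4 and \eqref{product} they converge weakly to zero, and hence strongly in
$L^1_{\rm loc}$. If all $T_j$ are strictly convex, it follows that $v^\eps\to v$
locally in measure, because $v$ is bounded. The $L^2$ bound \eqref{apriori} gives
convergence in $L^q_{\rm loc}$ for $q<2$. The claim for $\tau^\eps$ follows from
Step~2.
\end{proof}

The initial velocities need not be close to equilibrium, and no bound on the total
variation is required. Apart from \eqref{ASC}, there is no restriction on the relative
size of $\DX$ and $\eps$.

\subsection{Consequences for the macroscopic model}

Let the class $j(X)$ in \eqref{TOM} be a step function. We call a solution of
\eqref{TOM} \emph{hydrodynamic} if it is the limit as $N\to\infty$, in
$C([0,t_1];L^2)$ for every $t_1$, of solutions of \eqref{FtL}. These have the classes
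$j(i\DX)$ and the cell averages of the initial data, and a subsequence is allowed.

\begin{corollary}\label{CorMacro}
Replace \eqref{ASC} by the assumption that, for some length in $(0,\mu\eps/2]$, the
mean of $\kappa_{j(X)}$ over every interval of that length is at least $2\kappa_0$.
Then the decay estimate of Theorem~\ref{ThmStability} and Theorem~\ref{ThmLimit} hold
for hydrodynamic solutions of \eqref{TOM}. If all $a_j$ are affine, every mild
solution with initial data in $L^2$ is hydrodynamic.
\end{corollary}

\begin{proof}
The discretizations satisfy \eqref{ASC} for large $N$, and the decay estimate passes
to the limit. For Theorem~\ref{ThmLimit}, choose $N=N(\eps)$ so large that the discrete
and continuous solutions and class indicators differ by at most $\eps$ in $L^2$ for
$t\le1/\eps$.

If $a_j'\equiv A_j$, the system for $v$ and $w=v-A_{j(X)}\tau$ is semilinear with a
globally Lipschitz source. Its principal part $A_{j(X)}\partial_X$ generates a group of
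isometries of $L^2(\mathrm dX/A_{j(X)})$. The upwind operator $A_{j(i)}\nabla$ is
dissipative for the corresponding discrete weight, and it is consistent on smooth
functions, which form a core. Convergence follows from the Trotter-Kato theorem and
Gronwall's lemma.
\end{proof}

\section{Discussion of the threshold}\label{SecSharp}

In this section $p_j$ is the overall proportion of class $j$ on the ring. At the
uniform flow with speed $k$ we define
\[
A_j(k)\coloneqq a_j'\big(T_j(k)\big),\qquad c_j(k)\coloneqq V_j'\big(T_j(k)\big),
\qquad K(k)\coloneqq\sum_jp_j\,\frac{A_j(k)-c_j(k)}{A_j(k)^2}.
\]
It follows from \eqref{index} that $K(k)\ge\sum_jp_j\kappa_j$.

\subsection{Loss of stability}

The first result is linear. It rests on the same characteristic equation as
\cite{HPX}, which we evaluate for $\DX\ll\eps$.

\begin{theorem}\label{ThmUnstable}
Assume \eqref{A} and $K(k)\le-\kappa_0<0$. There is $\mu_1>0$, depending only on
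$\lambda$ and $\kappa_0$, such that the following holds for $\DX\le\mu_1\eps$ and any
arrangement. The linearization of \eqref{FtL} at the uniform flow with speed $k$ has an
eigenvalue with real part at least $\kappa_0/(2\lambda\eps)$. Among the initial data
with the same road length, those whose solutions converge to this flow form a null set.
\end{theorem}

\begin{proof}
A mode proportional to $e^{st/\eps}$ satisfies
\[
v_{i+1}=\Big(1+\frac{\DX}{\eps}\,g_{j(i)}(s)\Big)v_i,\qquad
g_j(s)\coloneqq\frac{s(1+s)}{c_j(k)+A_j(k)s}.
\]
It is $N$-periodic if
\[
P(s)\coloneqq\frac{\eps}{\DX}\sum_jp_j\log\Big(1+\frac{\DX}{\eps}g_j(s)\Big)
\in2\pi\mathrm i\eps\,\mathbb Z .
\]
Let $\vartheta\coloneqq\sum_jp_j/A_j(k)\in[1/\lambda,\lambda]$. For large $|s|$ and
small $|s|^2\DX/\eps$ we have
\[
P(s)=\vartheta s+K(k)+\cO\big(|s|^{-1}+|s|^2\DX/\eps\big).
\]
Take $\omega\in2\pi\eps\mathbb Z\cap[\omega_0,\omega_0+2\pi]$ and consider the disc
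$|\vartheta s+K(k)-\mathrm i\omega|\le\kappa_0/2$. If first $\omega_0$ is large and then
$\mu_1$ is small, the error term is less than $\kappa_0/2$ on this disc. By Rouch\'e's
theorem, the disc contains a root of $P(s)=\mathrm i\omega$. This root has
$\operatorname{Re}s\ge\kappa_0/(2\lambda)$.

Since $s\neq0$, the mode preserves the road length. By the center-stable manifold
theorem \cite[Th.~III.7]{Shub}, each converging orbit lies at some integer time in a
fixed submanifold of positive codimension. The flow consists of $C^1$ diffeomorphisms,
so these orbits form a null set.
\end{proof}

\subsection{Stop-and-go waves in the zero-relaxation limit}

Instability alone does not disprove the relaxation limit. The next theorem does so.

\begin{theorem}\label{ThmWaves}
Assume \eqref{A} with $a_j'\equiv A_j$, and let the arrangement repeat a fixed pattern
of $\ell$ vehicles. Suppose that $K$ takes both signs. Then there are $k,\tau_*\in\R$
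and $d>0$ with the following property. For each $\eps$ and each sufficiently large
multiple $N$ of $\ell$, depending on $\eps$, there is a solution of \eqref{FtL} with
uniformly bounded initial data such that, as $\eps\to0$,
\[
\tau^\eps(0,\cdot)\rightharpoonup\tau_*,\qquad\tau^\eps\rightharpoonup\tau_*,\qquad
v^\eps\rightharpoonup k,\qquad|v^\eps-k|\to d\qquad\text{in }L^2_{\rm loc}.
\]
If all $V_j$ are strictly concave, then $\tau_*>\sum_jp_jT_j(k)$. In this case even the
mean velocity $k$ is strictly smaller than the entropy solution of \eqref{EQ}.
\end{theorem}

\begin{proof}
\emph{Step 1: two compatible velocities.}
For $k\in\R$ and $d>0$, define $\tau_j^*$ and $q_j$ by
\[
V_j\big(\tau_j^*\pm d/A_j\big)-(k\pm d)=\pm q_j .
\]
The sum of these equations determines $\tau_j^*$ uniquely and continuously, with
$|\tau_j^*-T_j(k)|\le d/A_j$. Their difference shows that
$d^{-1}\sum_jp_jq_j/A_j\to-K(k)$ as $d\to0$. We fix a small $d$. By the intermediate
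value theorem, there is a $k$ with
\begin{equation}\label{balance}
\sum_jp_j\,\frac{q_j}{A_j}=0 .
\end{equation}
Put $\tau_*\coloneqq\sum_jp_j\tau_j^*$. If $V_j$ is strictly concave, then
$V_j(\tau_j^*)>k$. This gives the claimed inequality for $\tau_*$.

\emph{Step 2: an approximate solution.}
We write $A_i,q_i,\tau_i^*$ for the values of class $j(i)$. With
$w_i\coloneqq v_i-A_i\tau_i$ and $\cF_i(v,w)\coloneqq V_i\big((v-w)/A_i\big)-v$, the
system \eqref{FtL} becomes
\begin{equation}\label{semilinear}
\dot v_i=A_i\nabla v_i+\eps^{-1}\cF_i(v_i,w_i),\qquad
\dot w_i=\eps^{-1}\cF_i(v_i,w_i).
\end{equation}
Define $s_i$ and $\iota_i$ by $s_0=\iota_0=0$, $s_{i+1}-s_i=\DX/A_i$ and
$\iota_{i+1}-\iota_i=q_i/A_i$. By \eqref{balance}, $\iota_i$ is $\ell$-periodic.

Let $0<\delta\le\eps^2$. Choose a smooth periodic function $\phi$ with mean zero and
$|\phi|\le1$, whose period is at most $\delta$ and divides
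$s_{i+N}-s_i=\sum_jp_j/A_j$. We require $|\phi|=1$ outside two intervals per period of
relative length $\delta$. Let $\Phi$ be a primitive of $\phi$ with $|\Phi|\le\delta$.
The functions
\[
\tilde v_i\coloneqq k+\Big(d-\frac{\DX}{\eps}\,\iota_i\Big)\phi(t+s_i),\qquad
\tilde w_i\coloneqq k-A_i\tau_i^*+\frac{q_i}{\eps}\,\Phi(t+s_i)
\]
are $N$-periodic in $i$. For fixed $\eps$ and $\delta$, they solve both equations in
\eqref{semilinear} with the residual
\[
\eps^{-1}\big(q_i\,\phi(t+s_i)-\cF_i(\tilde v_i,\tilde w_i)\big)+\cO(\DX).
\]
The bracket is bounded. By Step~1 it is $\cO((\delta+\DX)/\eps)$ wherever $|\phi|=1$.
For large $N$, the residual therefore has $L^2$ norm at most $C_\eps\sqrt\delta$,
uniformly in time.

\emph{Step 3: conclusion.}
We have $\av{f_i\nabla f_i}\le0$ for all periodic sequences, and $\cF_i$ is Lipschitz.
Hence \eqref{semilinear} is stable in $L^2$ with the weight $1/A_i$, with a growth
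factor $e^{Ct/\eps}$ independent of $N$. Take the exact solution with the initial values
of $(\tilde v,\tilde w)$. If first $\delta$ is small and then $N$ is large, it differs
from $(\tilde v,\tilde w)$ by at most $\eps$ in $L^2$ for $t\le1/\eps$. Up to errors of
order $\eps$ in $L^2$, we thus have
\[
v_i=k+d\,\phi(t+s_i),\qquad\tau_i=\tau_i^*+\frac{d}{A_i}\,\phi(t+s_i).
\]
The oscillating terms converge weakly to zero, since $|\Phi|\le\delta$. The same holds
for the spacing at $t=0$, because $\sum_i\phi(s_i)\DX/A_i$ is a Riemann sum of $\phi$.
\end{proof}

Consider now affine $a_j$ and strictly concave $V_j$. Then $K$ increases from
$\sum_jp_j\kappa_j$, with $\kappa_j$ as in \eqref{indexAffine}, to
$\sum_jp_j(A_j-\inf V_j')/A_j^2$. Assume that the latter number is positive, which means
that free flow is stable. For periodic mixtures with $\DX\ll\eps$, global stability and
the zero-relaxation limit then hold for all bounded data if
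\[
\sum_jp_j\,\frac{A_j-\sup V_j'}{A_j^2}>0,
\]
and both fail for suitable data if this sum is negative.

\subsection{Comparison with the classical conditions}

Formally, an infinitely fine mixture is described by the system
\[
\partial_t\sum_jp_j\tau_j-\partial_Xv=0,\qquad
\eps\,\partial_t\big(v-a_j(\tau_j)\big)=V_j(\tau_j)-v\qquad(j=1,\dots,J),
\]
which has size $J+1$. At the equilibrium with speed $k$, its characteristic speeds are
$0$ and $-(\sum_jp_j/A_j)^{-1}$, where we omit the argument $k$. The equilibrium wave
speed is $-(\sum_jp_j/c_j)^{-1}$. The Chapman-Enskog expansion gives
\[
\tau_j=T_j(v)-\eps\,\frac{A_j-c_j}{c_j^2}\,\partial_tv+\cO(\eps^2).
\]
Three sums are therefore relevant, and they are ordered term by term:
\[
K=\sum_jp_j\frac{A_j-c_j}{A_j^2}\ \le\ \sum_jp_j\frac{A_j-c_j}{A_jc_j}\ \le\
\sum_jp_j\frac{A_j-c_j}{c_j^2}.
\]
The sub-characteristic condition of the mixture states that the second sum is
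nonnegative. The first-order correction is dissipative if the third one is. For one
class all three have the same sign, in agreement with \cite{CLL}.

For two classes this is no longer true. Let $A_1=1/2$ and $A_2=2$, and let both classes
have the same strictly concave $V$ with $\sup V'=1$ and $\inf V'<1/2$. The three sums
are nonnegative at all equilibria exactly if
\[
p_2\ge\tfrac89,\qquad p_2\ge\tfrac23,\qquad p_2\ge\tfrac13,
\]
respectively. If every tenth driver belongs to the unstable class,
Theorem~\ref{ThmLimit} gives convergence to the entropy solution. If every fourth driver
does, the system of size three satisfies both classical conditions at every equilibrium.
Nevertheless, the relaxation limit of \eqref{FtL} fails by Theorem~\ref{ThmWaves}.

\section{Summary}

In finely mixed traffic, the sub-characteristic condition need not hold for each driver.
Under \eqref{A}, a positive local mean of the index \eqref{index} yields an entropy
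inequality and global exponential stability on the ring. For concave equilibrium
velocities it also yields the zero-relaxation limit with shocks. For affine hesitations
and strictly concave velocities with stable free flow, the threshold is sharp. It can be
strictly more restrictive than both classical conditions for the mixture.

We have not treated a vanishing mean index, class-dependent relaxation times or platoons
that are long on the relaxation scale. The exact threshold for nonlinear hesitations and
the identification of the limit for non-concave velocities also remain open.

\section*{Appendix}

The following lemma gives a physical range that is preserved by the dynamics. It allows
the sub-characteristic condition to fail in the interior of the range. The invariant
rectangle is the usual one for the ARZ model, see for instance \cite{GM}.

\begin{lemmaA}
Let $k_-<k_+$ and $\tau_j^\pm\coloneqq T_j(k_\pm)$. Assume that on
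$[\tau_j^-,\tau_j^+]$ each function $a_j-V_j$ attains its minimum at $\tau_j^-$ and its
maximum at $\tau_j^+$. Then the set
\[
k_-\le v_i\le k_+,\qquad
a_i(\tau_i^-)-k_-\le a_i(\tau_i)-v_i\le a_i(\tau_i^+)-k_+\qquad\text{for all }i
\]
is positively invariant under \eqref{FtL}, and $\tau_i^-\le\tau_i\le\tau_i^+$ holds on
it.
\end{lemmaA}

\begin{proof}
Adding the two inequalities gives the bounds for $\tau_i$. Let
$y_i\coloneqq a_i(\tau_i)-v_i$. Then
\[
\eps\dot y_i=(a_i-V_i)(\tau_i)-y_i,\qquad
\dot v_i=a_i'(\tau_i)\nabla v_i+\eps^{-1}\big(V_i(\tau_i)-v_i\big).
\]
On the set, each derivative is nonpositive at the upper bound of its variable and
nonnegative at the lower bound. The claim follows from Nagumo's theorem.
\end{proof}

\end{document}
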